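# Superposed Randomized Smoothing: Collective Robustness Certificates from Polylogarithmically Many Forward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized randomized smoothing bounds how many of a black-box model's $K$ predictions a single perturbation can change. It gives each output its own noise distribution, and each distribution needs its own Monte Carlo samples. We ask how many forward passes such a guarantee actually requires, and find that the answer is $\log^2K$ up to a factor of $\log\log K$. Our method superposes the distributions of randomly chosen outputs and uses the result to spot-check one cheap prediction. It is sound for every model and every choice of localized noise. Where the model is softly local, it recovers the localized certificate up to an arbitrarily small loss with $O(\log^2K)$ passes, whereas localized smoothing can need $\Omega(K)$ even when outputs share distributions. Conversely, every black-box method needs $\Omega(\log^2K/\log\log K)$ passes in the worst case. Under attack, our predictor's cost grows with the adversary's budget, and we prove that this is unavoidable.

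## 1 Introduction

A segmentation network or node classifier produces many labels from one input. An adversary who wants to change many of them must do so with one perturbation. If different outputs rely on different input regions, the adversary has to divide a limited budget among them. A *collective robustness certificate* turns this observation into a bound on the number of changed labels.

Schuchardt et al. (2023) obtained such certificates for black-box models through *localized randomized smoothing*. Each output is smoothed with little noise on the region it relies on and with much noise elsewhere. However, a forward pass then serves only the outputs whose distribution it was drawn from. The authors identify this cost as a limitation, and most of their advantage on Pascal-VOC disappears once isotropic smoothing receives equally many passes. Sharing distributions among outputs saves passes but weakens the certificate, because outputs that share a distribution can be attacked together.

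This suggests that certifying $K$ separately defended outputs should cost about $K$ passes. *Is that a property of the guarantee, or only of the method?*

We show that it is a property of the method. Suppose that the budget suffices to change about $k$ predictions, and superpose the distributions of a random fraction of about $1/k$ of the outputs. This set is small enough to miss most of the perturbation, so its members hardly interfere with each other. It is also large enough that, if many more than $k$ proposed labels are wrong, it probably contains one of them. Both requirements are met at the same density. Thus a constant number of distributions can verify a cheap proposal for one scale of budgets, and there are only $O(\log K)$ scales.

We make three contributions:

- *Superposed randomized smoothing*, which recovers the localized certificate at all budgets with $O(\log^2K)$ forward passes (Theorems 4.2 and 4.4).
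- A lower bound of $\Omega(\log^2K/\log\log K)$ passes for arbitrary adaptive black-box methods (Theorem 5.2).
- Bounds on the cost of predicting under attack that match up to logarithmic factors (Theorems 4.2 and 5.3).

## 2 Background and Related Work

**Collective certificates.** Randomized smoothing (Cohen et al., 2019) certifies the majority prediction of a model under input noise. SegCertify (Fischer et al., 2021) and center smoothing (Kumar & Goldstein, 2021) handle multiple outputs with one isotropic distribution, but do not model the division of the budget. Schuchardt et al. (2021) do, provided that small receptive fields are known and trusted. The closest work to ours is Schuchardt et al. (2023), which removes this requirement. We reuse its base certificate interface and its collective program.

**Cheaper smoothing and random subsets.** Zargarbashi et al. (2026) replace smoothing by a calibrated proxy, with the expensive certificate as an optional fallback. Their guarantee is marginal over the data distribution, while ours holds for each input. Randomized ablation (Levine & Feizi, 2020) and hierarchical smoothing (Scholten et al., 2023) choose at random which parts of the input to obscure. We choose random *outputs* and use the same choice for spot-checking.

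**Untrusted black boxes.** Lipschitz filters and privacy wrappers (Jha & Raskhodnikova, 2013; Linder et al., 2025) must be safe for all functions and accurate for well-behaved ones. We adopt this division.

**Techniques.** Our checks resemble direct product tests, and Lemma A.2 is a standard form of the sampling property used there (Impagliazzo et al., 2012). Our rule for selecting a scale follows Lepski (1991). The lower bounds use the second-moment method for mixtures (Ingster & Suslina, 2003) and two ideas from group testing: a pigeonhole argument over query sizes (e.g. Bshouty, 2019) and the counting bound (see Aldridge et al., 2019).

## 3 Preliminaries

### 3.1 Threat Model and Soundness

The base model $g:\mathbb X^D\to\mathbb Y^K$ has $K\ge2$ outputs and a finite label set. As in Cohen et al. (2019), it may use fresh randomness in each call. One call is a *forward pass* and returns all $K$ labels.

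For a clean input $x$ and a perturbed input $x'$, let $b_d=|x'_d-x_d|^p$, with $0^0=0$. We call $B=\sum_db_d$ the *budget* of $x'$. We write $d_H$ for Hamming distance and $[K]=\{1,\dots,K\}$.

A *scheme* consists of two randomized algorithms with oracle access to $g$. Predict returns a label vector. Certify either abstains or returns a label vector $y$ and a non-decreasing function $c$.

**Definition 3.1 (Soundness).** A scheme is *$\alpha$-sound* if, for all $g,x,x'$ and independent runs of the two algorithms,
$$\Pr\big[\mathrm{Certify}(x)\text{ returns some }(y,c)\text{ with }d_H(\mathrm{Predict}(x'),y)>c(B)\big]\le\alpha .$$

Predict knows neither $x$ nor $B$, and it may not abstain.

### 3.2 Base Certificates and the Collective Program

We index smoothing distributions by the weights of their certificates. A larger weight means less noise.

**Definition 3.2 (Noise family).** A noise family consists of distributions $\Psi^w_x$ for $w\in\mathbb R_+^D$, and radii $\eta(q,t)\in(0,\infty)$ for $\frac12<t<q<1$ that are non-decreasing in $q$. For every measurable $\varphi:\mathbb X^D\to[0,1]$ they must satisfy
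$$\mathbb E_{\Psi^w_x}\varphi\ge q\ \text{ and }\ b^Tw<\eta(q,t)\quad\Longrightarrow\quad\mathbb E_{\Psi^w_{x'}}\varphi\ge t.\tag{1}$$

Anisotropic Gaussian noise ($p=2$) and bit flipping ($p=0$) are noise families (Appendix A.1).

Fix arbitrary weight vectors $w^{(1)},\dots,w^{(K)}$, chosen independently of the input. Localized smoothing uses $\Psi_x^{w^{(n)}}$ for output $n$. Given radii $\eta_n\ge0$, it bounds the number of changed predictions by one of
$$\mathrm{MILP}(B)=\max_b\sum_n\mathrm I\big[b^Tw^{(n)}\ge\eta_n\big],\qquad\mathrm{LP}(B)=\max_b\sum_n\min\Big\{1,\frac{b^Tw^{(n)}}{\eta_n}\Big\}.$$
Both maxima range over $b\in\mathbb R_+^D$ with $\sum_db_d\le B$, and a term with $\eta_n=0$ equals $1$. These are the program in Theorem 4.2 of Schuchardt et al. (2023) and its plain linear relaxation, written to count lost predictions. For $\gamma\ge0$, comparing terms gives
$$\mathrm{MILP}((1+\gamma)B)\le\mathrm{LP}((1+\gamma)B)\le(1+\gamma)\mathrm{LP}(B).\tag{2}$$

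## 4 Superposed Randomized Smoothing

Fix a Monte Carlo tolerance $\tau\in(0,\frac1{20})$, a loss $\gamma\in(0,1)$ and a significance level $\alpha\in(0,1)$. Constants in $O(\cdot)$ depend only on these three numbers and the function $\eta$.

A *pattern* is a set $S\subseteq[K]$. Its *superposition* is the elementwise maximum $w^S=\max_{n\in S}w^{(n)}$, with $w^\emptyset=0$. Each input dimension thus receives the least noise requested by any member of $S$. Let
$$q^S_n(x,a)=\Pr_{z\sim\Psi_x^{w^S}}[g_n(z)=a].$$
Localized smoothing uses the $K$ singleton patterns. We use random patterns *of density $\rho$*, which contain each output independently with probability $\rho\in(0,1)$.

**Probes.** A *probe* at $x$ with pattern $S$ evaluates $g$ on $N=\lceil2\tau^{-2}\ln(2K/\iota)\rceil$ samples from $\Psi^{w^S}_x$, where $\iota$ is a small error probability. For each $n\in S$ it records the label frequencies $\tilde q_n(a)$. The probe is *accurate* if each is within $\tau$ of $q_n^S(x,a)$. For every $S$, this has probability at least $1-\iota$ (Appendix A.2). An output $n\in S$ *votes* for $a$ if $\tilde q_n(a)>\frac12+3\tau$.

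**Proposals.** A *proposal* comes from a single probe with pattern $[K]$. We let $y_n$ be a most frequent label and set $\hat q_n=\tilde q_n(y_n)-4\tau$. The proposed radius is
$$\eta_n=\eta\big(\hat q_n,\tfrac12+5\tau\big)\ \text{ if }\hat q_n\ge\tfrac12+6\tau,\qquad\eta_n=0\ \text{ otherwise.}$$
From now on, MILP and LP use these radii. All nonzero radii lie between $\eta_{\min}=\eta(\frac12+6\tau,\frac12+5\tau)$ and $\eta_{\max}=\eta(1-4\tau,\frac12+5\tau)$. We put
$$\kappa=\frac{1+\gamma}{\gamma}\cdot\frac{\eta_{\max}}{\eta_{\min}}.$$

A proposal is only a guess about how the model behaves under other patterns. We say that $S$ *refutes* it if some $n\in S$ has $\eta_n>0$ and $q_n^S(x,y_n)<\hat q_n$. A probe at $x$ *fails the audit* if some $n\in S$ has $\eta_n>0$ and $\tilde q_n(y_n)<\hat q_n+\tau$. Every accurate probe with a refuting pattern fails the audit.

### 4.1 Certifying One Scale of Budgets

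A density $\rho$ defines a deterministic smoothed classifier,
$$f^\rho_n(x)=\operatorname{argmax}_a\ \Pr_S\big[q_n^S(x,a)>\tfrac12\ \big|\ n\in S\big].$$
We can certify it without evaluating most of its outputs (proof in Appendix B).

**Proposition 4.1.** *Suppose that a pattern of density $\rho$ refutes the proposal with probability $\varepsilon\le0.01$. Then every $x'$ whose budget satisfies $\rho\kappa\,\mathrm{LP}(B)\le\frac18$ has*
$$d_H(f^\rho(x'),y)\le\mathrm{MILP}((1+\gamma)B)+8\varepsilon/\rho .$$

The hypothesis concerns a single probability. For $\iota\le0.01$, requiring 500 probes to pass the audit verifies it at significance level $0.01$, however large $K$ is.

### 4.2 Certifying All Budgets

Proposition 4.1 leaves two problems. The right density depends on the unknown budget, and evaluating all of $f^\rho$ still takes about $1/\rho$ probes. We solve both by checking predictions against a sequence of densities.

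Choose a *resolution* $s\in[1,K]$, by default $s=1$, and set
$$\beta=\frac{\gamma}{4096\,\kappa},\qquad\delta=\beta^2,\qquad J=\Big\lceil\log_2\frac{4K}{\beta s}\Big\rceil,\qquad\iota=\frac{\alpha\delta}{4J}.$$
A probe at *level* $l\in[J]$ uses a fresh pattern of density $\rho_l=2^{-l}/s$.

A *test* with tolerance $t$ and error $\alpha'$ runs $R=\lceil3t^{-1}\ln(1/\alpha')\rceil$ probes at each level of a given set. It accepts if at most $2tR$ probes fail in total.

**Certify$(x)$.**

1. Compute a proposal.
2. Run a test with tolerance $\delta$ and error $\alpha/4$ on levels $1,\dots,J$, counting probes that fail the audit. Abstain if it rejects.
3. Return $y$ and
$$c(B)=\mathrm{MILP}((1+\gamma)B)+\big\lfloor\gamma\max\{s,\mathrm{LP}(B)\}\big\rfloor.\tag{3}$$

**Predict$(x')$.** Let $u^0$ be the labels of a proposal at $x'$. For $j=0,\dots,J-1$:

1. Run a test with tolerance $\beta$ and error $\alpha/(4(j+1)^2)$ on levels $j+1,\dots,J$. A probe fails if some $n\in S$ votes for a label other than $u^j_n$. If the test accepts, return $u^j$.
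2. Run $\lceil18\rho_{j+1}^{-1}\ln(4KJ/\alpha)\rceil$ probes at level $j+1$. Let $u_n^{j+1}$ be a label for which $n$ voted most often.

If no test accepts, return $u^J$.

Our main result makes no assumption about the model (proof in Appendix C).

**Theorem 4.2 (Soundness).** *Fix any $g$ and $x$. With probability at least $1-\alpha/4$, Certify$(x)$ abstains or returns $(y,c)$ with the following property. For every $x'$, with probability at least $1-3\alpha/4$,*
$$d_H(\mathrm{Predict}(x'),y)\le c(B)$$
*and Predict$(x')$ uses $O\big((s+\mathrm{LP}(B))\log^2K\big)$ forward passes. In particular, the scheme is $\alpha$-sound.*

The adversary may control all dense levels, including the proposal at $x'$. Sufficiently sparse levels are out of its reach, and they veto any labeling that is far from $y$. Predict moves to sparser levels until the vetoes stop.

### 4.3 Accuracy and Cost on Clean Inputs

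Localized smoothing is motivated by models whose outputs are insensitive to the noise level in irrelevant regions. We formalize this as follows.

**Definition 4.3 (Soft locality).** The model is *softly local at $x$ with $r$ exceptions* if all but $r$ outputs $n$ satisfy $|q_n^S(x,a)-q_n^{S'}(x,a)|\le\tau$ for all labels $a$ and all patterns $S,S'$ containing $n$.

This condition involves only the clean input. Let $q_n^*=\max_aq_n^{\{n\}}(x,a)$ be the probability from which localized smoothing would compute its base certificate, given unlimited samples.

**Theorem 4.4 (Completeness).** *Let $g$ be softly local at $x$ with at most $\delta s/2$ exceptions. With probability at least $1-\alpha$, all of the following hold.*

1. *Certify$(x)$ does not abstain, and both Certify$(x)$ and Predict$(x)$ use $O(\log(2K/s)\log K)$ forward passes.*
2. *Every non-exceptional output has $\hat q_n\ge q_n^*-6\tau$.*
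3. *Both algorithms return the locally smoothed prediction for every non-exceptional output with $q_n^*>\frac12+2\tau$.*

The proof is in Appendix D. Up to the Monte Carlo tolerance, we therefore obtain the predictions and radii of localized smoothing. Two resolutions are of particular interest.

- For $s=1$, we use $O(\log K)$ distributions and $O(\log^2K)$ passes. By (2) and (3), simultaneously for all budgets,
$$c(B)\le\mathrm{MILP}((1+\gamma)B)+\gamma\,\mathrm{LP}(B)\le(1+2\gamma)\,\mathrm{LP}(B).$$
- For $s=K$, the additive term in (3) is at most $\gamma K$. We then use $O(1)$ distributions and $O(\log K)$ passes, the same order as isotropic smoothing with Bonferroni correction.

## 5 Lower Bounds

Our lower bounds hold in the simplest setting in which localization helps. Let $p=2$ and $\mathbb Y=\{-1,0,1\}$, and let the input consist of $K$ blocks $x_n\in\mathbb R^M$ with $M=K^3$. We call $(g,x)$ a *blockwise instance with labels $y$* if each $g_n$ reads only block $n$ and
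$$\Pr_{z\sim\mathcal N(x,I)}[g_n(z)=y_n]\ge0.7\quad\text{for all }n.$$

**Definition 5.1.** A *$(C,T)$-scheme* is a $0.1$-sound scheme with the following property on blockwise instances. Each of its two algorithms, with probability at least $0.9$, returns $y$ within $T$ passes. For Certify, this event also requires $c(B)\le CB$ for all $B\ge1$.

Soundness is still required for all models. The scheme may query arbitrary points adaptively and need not use smoothing.

**Superposed smoothing.** Use Gaussian noise, let $w^{(n)}$ be the indicator of block $n$, and take $\tau=0.01$, $\gamma=\frac12$, $\alpha=0.1$ and $s=1$. Blockwise instances are softly local without exceptions. Theorem 4.4 gives $\eta_n\ge\eta(0.64,0.55)>\frac1{20}$, so $\mathrm{LP}(B)\le20B$. We obtain a $(40,O(\log^2K))$-scheme.

**Localized smoothing.** Suppose that the outputs form $N_{\rm out}$ groups. Each group draws $N$ samples from one Gaussian distribution, with weight at least $1$ on its members' blocks. A Clopper–Pearson lower bound is at most $0.1^{1/N}\le1-\frac1{2N}$, so all radii are at most $2\ln N$. A budget of $1+2\ln N\le2N$ on one block then voids the certificates of its entire group. Hence $K/N_{\rm out}\le2CN$, and the method needs $N_{\rm out}N\ge K/(2C)$ passes.

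No method improves on ours by more than a doubly logarithmic factor (proof in Appendix E.2).

**Theorem 5.2 (Cost on clean inputs).** *For every fixed $C\ge1$, every $(C,T)$-scheme has $T=\Omega(\log^2K/\log\log K)$.*

Intuitively, each of $\log K/\log\log K$ scales must be checked separately, and it takes $\log K$ passes to tell a few changed labels from noise.

Under attack, Theorem 4.2 bounds our cost in this setting by $O(B\log^2K)$ passes for $B\ge1$. The linear growth is necessary (proof in Appendix E.3).

**Theorem 5.3 (Cost under attack).** *Fix $C\ge1$, let $K$ be large and put $h=\sqrt{2\ln(40M)}$. Let $k\ge6$ be an integer with $B=9h^2k\le K/(10C)$. For every $(C,K)$-scheme there are $g$, $x$ and an $x'$ of budget $B$ such that, with probability at least $\frac12$, Certify$(x)$ returns a certificate with $c(B)\le CB$ and Predict$(x')$ uses more than $k/2=\Omega(B/\log K)$ passes.*

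## 6 Limitations

Our results are asymptotic, and we report no experiments. The constants in Section 4.2 are very large, so we claim no speedup for the coarse grids used by Schuchardt et al. (2023).

We certify a different predictor from theirs. The two agree under the conditions of Theorem 4.4, which require the model to tolerate *less* noise in distant regions. Without this property, Certify may abstain where localized smoothing succeeds. The additive term in (3) uses the plain relaxation, which can exceed the relaxation obtained after removing individually robust outputs.

Finally, the lower bounds use randomized base models. They leave a factor of $\log\log K$ on clean inputs and a polylogarithmic factor under attack.

## 7 Conclusion

A collective certificate does not require a verified base certificate for every output. It suffices to propose all base certificates at once and to check that random superpositions rarely refute them. This reduces the cost of localized guarantees from linear to polylogarithmic in the number of outputs, which is nearly optimal. For softly local models, a larger cost arises only under attack, where no black-box method can avoid it in general.

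## A Auxiliary Results

### A.1 Noise Families

**Gaussian noise.** Add noise of variance $1/w_d$ to dimension $d$, and set that dimension to zero if $w_d=0$. The Gaussian Neyman–Pearson bound (Cohen et al., 2019; Eiras et al., 2022) states that $\mathbb E_{\Psi^w_x}\varphi\ge q$ implies
$$\mathbb E_{\Psi^w_{x'}}\varphi\ge\Phi\big(\Phi^{-1}(q)-\sqrt{b^Tw}\big).$$
Thus (1) holds with $\eta(q,t)=(\Phi^{-1}(q)-\Phi^{-1}(t))^2$.

**Bit flipping.** We use the variance-constrained argument of Schuchardt et al. (2023). Flip bit $d$ with the probability $\theta_d\in(0,\frac12]$ that solves $e^{w_d}=\frac{(1-\theta_d)^2}{\theta_d}+\frac{\theta_d^2}{1-\theta_d}$. Under $\Psi^w_x$, the likelihood ratio of $\Psi^w_{x'}$ has variance $e^{b^Tw}-1$. If $\mathbb E_{\Psi^w_x}\varphi\ge q>\frac12$, then $\varphi$ has variance at most $q(1-q)$. By Cauchy–Schwarz, (1) holds with $\eta(q,t)=\ln\big(1+\frac{(q-t)^2}{q(1-q)}\big)$.

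### A.2 Probes and Tests

Order the labels arbitrarily. An empirical distribution function from $N$ samples has uniform error above $\tau/2$ with probability at most $2e^{-N\tau^2/2}$ (Massart, 1990). Each frequency is a difference of two of its values. A union bound over outputs shows that a probe is inaccurate with probability at most $\iota$, conditionally on any pattern.

The *failure mass* of a test is the sum, over its levels, of the probability that one probe at that level fails.

**Lemma A.1.** *Consider a test with tolerance $t$, error $\alpha'$ and failure mass $\mu$. With probability at least $1-\alpha'$, it accepts if $\mu\le t$ and rejects if $\mu\ge4t$.*

*Proof.* The number $Z$ of failures is a sum of independent indicators with mean $\mu R$. Chernoff bounds give $\Pr[Z>2tR]\le e^{-tR/3}$ in the first case and $\Pr[Z\le2tR]\le e^{-\mu R/8}\le e^{-tR/2}$ in the second. ∎

The next lemma says that a rare event cannot affect many outputs.

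**Lemma A.2.** *Let $S$ have density $\rho$, and let $E$ be any event on the same probability space. For $\nu>0$, at most $\Pr[E]/(\rho\nu^2)$ outputs satisfy $\Pr[E\mid n\in S]\ge\Pr[E]+\nu$.*

*Proof.* The variables $\chi_n=(\mathrm I[n\in S]-\rho)/\sqrt{\rho(1-\rho)}$ are orthonormal. Each output in question has
$$\mathbb E[\mathrm I_E\chi_n]=\sqrt{\tfrac{\rho}{1-\rho}}\,\big(\Pr[E\mid n\in S]-\Pr[E]\big)\ge\sqrt\rho\,\nu .$$
By Bessel's inequality, the squares of these numbers sum to at most $\Pr[E]$. ∎

### A.3 Interference Between Outputs

Fix $g$, $x$, a proposal at $x$, and an $x'$ of budget $B$. Define
$$e_n=b^Tw^{(n)},\qquad F=\{n:(1+\gamma)e_n\ge\eta_n\},\qquad\theta=\frac{\gamma}{1+\gamma}\,\eta_{\min}.$$
The set $F$ contains all outputs with $\eta_n=0$. Put $v_n=1$ for $n\in F$ and $v_n=\min\{1,e_n/\theta\}$ otherwise, and let $\Lambda=\sum_nv_n\le K$. We call a pattern *loud* if $\sum_{n\in S}v_n\ge1$.

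**Lemma A.3.**

1. *We have $|F|\le\mathrm{MILP}((1+\gamma)B)$ and $\Lambda\le\kappa\,\mathrm{LP}(B)$.*
2. *A pattern $S$ of density $\rho$ is loud with probability at most $\rho\Lambda$. The same bound holds for $S\setminus\{n\}$, conditionally on $n\in S$.*
3. *If $n\in S\setminus F$, the pattern $S$ is not refuting, and $S\setminus\{n\}$ is not loud, then $q_n^S(x',y_n)\ge\frac12+5\tau$. In an accurate probe at $x'$ with this pattern, $n$ votes for $y_n$.*

*Proof.* (1) The vector $(1+\gamma)b$ witnesses the first inequality. For the second, we show that $v_n\le\kappa\min\{1,e_n/\eta_n\}$. For $n\in F$, the right side is at least $\kappa/(1+\gamma)\ge1$. For $n\notin F$, use $\kappa\ge1$ and $e_n/\theta=\kappa e_n/\eta_{\max}\le\kappa e_n/\eta_n$.

(2) This is Markov's inequality, since memberships in $S$ are independent.

(3) Every $m\in S\setminus\{n\}$ has $v_m<1$, and hence $v_m=e_m/\theta$. These $e_m$ therefore sum to less than $\theta$. As $\eta_n\ge\eta_{\min}$,
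$$b^Tw^S\le\sum_{m\in S}e_m<\frac{\eta_n}{1+\gamma}+\theta\le\eta_n .$$
Since $S$ is not refuting, $q_n^S(x,y_n)\ge\hat q_n$. Now apply (1) to $\varphi(z)=\Pr[g_n(z)=y_n]$. An accurate probe then has $\tilde q_n(y_n)\ge\frac12+4\tau$. ∎

## B Proof of Proposition 4.1

Let $n\notin F$ satisfy $f_n^\rho(x')\ne y_n$. The events $q_n^S(x',a)>\frac12$ are disjoint for different labels $a$. So the event for $y_n$ has probability at most $\frac12$, conditionally on $n\in S$. By Lemma A.3,
$$\Pr[S\text{ is refuting}\mid n\in S]\ge\tfrac12-\rho\Lambda\ge\tfrac38\ge\varepsilon+0.365 .$$
By Lemma A.2, there are at most $\varepsilon/(0.365^2\rho)\le8\varepsilon/\rho$ such outputs. Adding the bound on $|F|$ completes the proof. ∎

## C Proof of Theorem 4.2

**Step 1: What the audit establishes.** Condition on the proposal made by Certify. Let $\varepsilon_l$ be the probability that a pattern at level $l$ refutes it. The audit has failure mass at least $(1-\iota)\sum_l\varepsilon_l\ge\frac12\sum_l\varepsilon_l$. By Lemma A.1, Certify abstains with probability at least $1-\alpha/4$ unless
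$$\sum_{l=1}^J\varepsilon_l\le8\delta.\tag{4}$$
This condition does not involve $x'$. It remains to show that it implies the claim about Predict.

Assume (4), fix $x'$, and use the notation of Appendix A.3. Let $V_l$ be the set of outputs $n$ for which a pattern at level $l$ is refuting with probability at least $\frac14$, conditionally on $n\in S$. Since $\varepsilon_l\le\frac18$, Lemma A.2 with $\nu=\frac18$ gives
$$|V_l|\le512\,\delta/\rho_l.\tag{5}$$

**Step 2: Sparse levels are reliable.** Let $l_1$ be the first level with $\rho_l\Lambda\le\frac1{16}$, and $l_2$ the first with $\rho_l\Lambda\le\beta/4$. The choice of $J$ ensures that both exist and that $l_1\le l_2\le J$. By minimality,
$$1/\rho_{l_1}\le\max\{2s,32\Lambda\},\qquad1/\rho_{l_2}\le\max\{2s,8\Lambda/\beta\}.\tag{6}$$
Let $l\ge l_1$ and $n\notin F\cup V_l$. By Lemma A.3, a probe at $x'$ and level $l$ satisfies
$$\Pr[n\text{ votes for }y_n\mid n\in S]\ge1-\tfrac14-\tfrac1{16}-\iota\ge\tfrac23.\tag{7}$$

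Give this probe the score $X=0$ if $n\notin S$, the score $X=1$ if $n$ votes for $y_n$, and the score $X=-1$ otherwise. Then
$$\mathbb E\,2^{-X/2}\le1-\rho_l\big(1-\tfrac{2\sqrt2}{3}\big)\le e^{-\rho_l/18}.$$
If $u_n^l\ne y_n$, the probes that determine $u^l$ have total score at most zero. By Markov's inequality, this has probability at most $\alpha/(4KJ)$.

For the analysis, imagine that all labelings and tests are computed, even after Predict has returned. The errors of the tests sum to less than $\alpha/2$. With probability at least $1-3\alpha/4$, we therefore have both of the following.

- **(a)** For every $l\ge l_1$, the labeling $u^l$ equals $y$ outside $F\cup V_l$.
- **(b)** Every test with failure mass at most $\beta$ accepts, and every test with failure mass at least $4\beta$ rejects.

Here the failure mass is taken conditionally on the tested labeling. We assume (a) and (b) from now on.

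**Step 3: Predict stops by level $l_2$.** This is immediate if $l_2=J$. Otherwise, consider a probe in the test of $u^{l_2}$. Suppose that it is accurate, and that its pattern is neither refuting nor loud and avoids $V_{l_2}$. A pattern that is not loud avoids $F$ and has no loud subset. By Lemma A.3 and (a), every $n\in S$ votes for $y_n=u_n^{l_2}$, so the probe does not fail.

Using (4), (5) and $\sum_{l>l_2}\rho_l\le\rho_{l_2}$, the failure mass is at most
$$J\iota+8\delta+\rho_{l_2}\big(\Lambda+|V_{l_2}|\big)\le521\,\delta+\beta/4\le\beta .$$
By (b), the test accepts. Thus Predict returns $u^j$ for some $j\le l_2$.

**Step 4: The returned labeling is close to $y$.** If $l_1\le j\le l_2$, then (a), (5) and (6) bound the number of disagreements outside $F$ by
$$512\,\delta/\rho_{l_2}\le4096\,\beta\max\{s,\Lambda\}.$$

If $j<l_1$, then $u^j$ was accepted by a test that includes level $l_1$. By (b), a probe at this level fails with probability less than $4\beta\le\frac16$. However, if $n\notin F\cup V_{l_1}$ and $u_n^j\ne y_n$, then (7) shows that it fails with probability at least $\frac23$ conditionally on $n\in S$. Lemma A.2 with $\nu=\frac12$ allows at most $16\beta/\rho_{l_1}$ such outputs. The number of disagreements outside $F$ is therefore at most
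$$(512\,\delta+16\beta)/\rho_{l_1}\le544\,\beta\max\{s,\Lambda\}.$$

In both cases,
$$d_H(u^j,y)\le|F|+\frac\gamma\kappa\max\{s,\Lambda\}\le\mathrm{MILP}((1+\gamma)B)+\gamma\max\{s,\mathrm{LP}(B)\}.$$
The left side and the MILP value are integers, so $d_H(u^j,y)\le c(B)$.

**Step 5: Cost.** The test of $u^j$ uses $O(J\log(j+2))$ probes, and computing $u^l$ uses $O(\rho_l^{-1}\log K)$ probes. We have $J=O(\log K)$ and $\sum_{j\le l_2}\log(j+2)=O(2^{l_2})=O(1/\rho_{l_2})$. Predict therefore runs $O(\rho_{l_2}^{-1}\log K)$ probes, each with $N=O(\log K)$ passes. By (6) and Lemma A.3, $1/\rho_{l_2}=O(s+\mathrm{LP}(B))$. ∎

## D Proof of Theorem 4.4

Consider either algorithm at $x$. Its proposal probe is accurate with probability at least $1-\iota\ge1-\alpha/4$. Condition on such a probe, and denote its frequencies by $\tilde q^{\,0}_n$ and its labels by $y$.

For a non-exceptional output, $\tilde q_n^{\,0}(a)$ is within $2\tau$ of $q_n^{\{n\}}(x,a)$ for every $a$. Hence $\hat q_n\ge q_n^*-6\tau$. If $q_n^*>\frac12+2\tau$, the locally smoothed prediction has frequency above $\frac12$ and so equals $y_n$.

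Now take an accurate probe whose pattern contains no exception. Each $n\in S$ satisfies $|\tilde q_n(a)-\tilde q_n^{\,0}(a)|\le3\tau$ for all $a$. It follows that $\tilde q_n(y_n)\ge\hat q_n+\tau$, so the probe passes the audit. Every $a\ne y_n$ has $\tilde q_n^{\,0}(a)\le\frac12$, so $n$ does not vote for $a$.

With $r\le\delta s/2$ exceptions, the audit and the first test of Predict thus have failure mass at most
$$J\iota+r\sum_l\rho_l\le\delta/4+r/s\le\delta\le\beta .$$
Each accepts with probability at least $1-\alpha/4$ by Lemma A.1. The algorithm then returns its proposal after $O(JN)=O(\log(2K/s)\log K)$ passes. A union bound over the two algorithms completes the proof. ∎

## E Proofs of the Lower Bounds

Throughout, $o(1)$ refers to $K\to\infty$ with $C$ fixed.

### E.1 Random Instances

Let $h=\sqrt{2\ln(40M)}$, and let $Q(v)\subset\mathbb R^M$ be the closed cube of half-width $h$ around $v$. A sample from $\mathcal N(v,I)$ leaves $Q(v)$ with probability at most $2Me^{-h^2/2}=0.05$.

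For $y\in\{\pm1\}^K$ and $U\subseteq[K]$, a *noisy copy of $y$ on $U$* is a vector that is zero outside $U$. Its entries $n\in U$ independently equal $y_n$ with probability $\frac34$ and $-y_n$ otherwise. Put
$$U_x(z)=\{n:z_n\in Q(x_n)\},$$
and let $g^{x,y}(z)$ be a fresh noisy copy of $y$ on $U_x(z)$. Since $0.95\cdot\frac34>0.7$, the pair $(g^{x,y},x)$ is a blockwise instance with labels $y$.

Given $k\le K$, draw the following independently and uniformly:

- an input $x\in3h\cdot[K^2]^{KM}$ and labels $y\in\{\pm1\}^K$;
- a set $A\subseteq[K]$ of size $k$;
- coordinates $i=(i_1,\dots,i_K)\in[M]^K$.

Obtain $x'$ by adding $3h$ to coordinate $i_n$ of each block $n\in A$. Its budget is $B=9h^2k$. We use two facts.

**Reversal.** Given $(A,i)$, the law of $x'$ is within total variation distance $k/K^2$ of the law of $x$. At a cost of $o(1)$ in probability, we may therefore draw $x'$ uniformly and independently of $(A,i)$, and obtain $x$ by subtraction.

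**Hidden cubes.** For $n\in A$, the $M$ possible cubes $Q(x'_n)$ are pairwise disjoint given $x_n$. Consider at most $K$ queries that are independent of $i$ given $(x,A)$. The probability that one of them has $U_{x'}(z)\cap A\ne\emptyset$ is at most $Kk/M=o(1)$. After reversal, the same holds with $x$ and $x'$ exchanged.

### E.2 Proof of Theorem 5.2

Let $\lambda=\lceil\ln K\rceil^6$. The *scales* are the numbers $k=\lambda^2,\lambda^4,\dots$ that do not exceed $K^{1/4}$. There are $I=\Theta(\log K/\log\log K)$ of them. Suppose for a contradiction that $K$ is large and $T\le I\ln K/100$. In particular, $T\le\ln^2K$.

**Choosing a neglected scale.** At scale $k$, call a set $U$ *sparse* if $|U|<K/(k\lambda)$, *dense* if $|U|\ge\lambda K/k$, and *critical* otherwise. A set is critical for at most one scale.

The *reference run* is the run of Certify on $(g^{x,y},x)$, cut off after $T$ queries. Its law does not depend on $k$. Fix a scale for which the expected number of its queries with critical $U_x(z)$ is at most $T/I\le\ln K/100$. With probability at least $0.96$, there are at most $t_0=\lfloor\frac14\ln K\rfloor$ such queries.

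**A model that imitates two blockwise models.** Draw an instance at this scale. Let $G$ contain each output independently with probability
$$\pi=2CB/K=O(K^{-3/4}\log K).$$
Obtain $y'$ from $y$ by flipping the labels in $G$. Then $y'$ is uniform and independent of $G$. Moreover, $|G|>CB$ with probability $1-o(1)$, because its mean is $2CB\to\infty$.

For a query $z$, put $U(z)=U_x(z)\cup U_{x'}(z)$. If $U(z)$ is sparse or $U_x(z)$ meets $A$, let $g^*(z)$ be a noisy copy of $y$ on $U(z)$. Otherwise, let it be a noisy copy of $y'$ on $U(z)$.

**Predict returns $y'$ at $x'$.** Apply reversal and run Predict on $(g^{x',y'},x')$ for at most $T$ queries. This run is independent of $(A,i,G)$. With probability $1-o(1)$, no query has $U_x(z)\cap A\ne\emptyset$, in which case $U(z)=U_{x'}(z)$ throughout. The probability that some sparse $U_{x'}(z)$ meets $G$ is at most
$$T\pi\frac{K}{k\lambda}=\frac{18Ch^2T}{\lambda}=o(1).$$
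Outside these two exceptional events, $g^*$ gives the same answers when coupled to use the same label noise. Hence Predict returns $y'$ on $(g^*,x')$ with probability at least $0.9-o(1)$.

**Certify returns $y$ at $x$.** In this part, classify queries by $U_x(z)$. Call a run *good* if it returns $y$ with $c(B)\le CB$ within $T$ queries, and:

1. at most $t_0$ queries are critical;
2. no query has $U_{x'}(z)\cap A\ne\emptyset$;
3. every dense query has $U_x(z)\cap A\ne\emptyset$.

The reference run is independent of $(A,i)$, and a fixed dense set misses $A$ with probability at most $(1-\lambda/k)^k\le e^{-\lambda}$. So the reference run is good with probability at least $0.9-0.04-o(1)$.

Introduce an auxiliary oracle that answers like $g^{x,y}$, with one change. On each of the first $t_0$ critical queries, it uses $y'$ in place of $y$ if $U_x(z)$ misses $A$. Along a good run, its answer distributions coincide with those of $g^*$. Good runs therefore have the same probability under these two oracles.

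We now compare the auxiliary run with the reference run. Fix $x,y,A,i$ and the coins of Certify. Whether a run is good then depends only on its transcript, and not on $G$. Let $P_0$ be the law of the reference transcript, $P_G$ the law of the auxiliary transcript, and $L_G=dP_G/dP_0$. Let $W_t=U_x(z)$ if the auxiliary rule uses $y'$ on the $t$-th query $z$, and $W_t=\emptyset$ otherwise. This set is determined by the earlier answers.

The ratio $L_G$ has one factor for each pair $(t,n)$ with $n\in G\cap W_t$. The factor is $\frac13$ if the answer is $y_n$, and $3$ otherwise. Under $P_0$, given the earlier answers, the factors of one query are independent with mean $1$ and second moment $\frac73$. Conditioning on one query at a time gives, for any two sets $G$ and $G'$,
$$\mathbb E_{P_0}\Big[L_GL_{G'}\prod_t(7/3)^{-|G\cap G'\cap W_t|}\Big]=1 .$$
At most $t_0$ of the sets $W_t$ are nonempty. Hence
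$$\mathbb E_{P_0}[L_GL_{G'}]\le(7/3)^{t_0|G\cap G'|}\le K^{|G\cap G'|/4}.$$
Averaging over independent $G$ and $G'$ yields
$$1+\chi^2\big(\mathbb E_GP_G\,\|\,P_0\big)\le\big(1+\pi^2K^{1/4}\big)^K\le\exp\big(\pi^2K^{5/4}\big)=1+o(1).$$
The two transcript laws are thus within total variation distance $o(1)$, uniformly in the fixed variables. It follows that Certify has a good run on $(g^*,x)$ with probability at least $0.86-o(1)$.

**Contradiction.** With probability at least $0.76-o(1)$, Certify returns $(y,c)$, Predict returns $y'$, and
$$d_H(y,y')=|G|>CB\ge c(B).$$
Some fixed triple $(g^*,x,x')$ attains at least this probability, which contradicts $0.1$-soundness. ∎

### E.3 Proof of Theorem 5.3

Draw an instance as in Appendix E.1. Let $g^\dagger(z)$ be the zero vector if $U_{x'}(z)$ meets $A$, and $g^{x,y}(z)$ otherwise.

By the hidden-cube bound, the first $K$ queries of Certify at $x$ receive the same answers from $g^\dagger$ and $g^{x,y}$ with probability $1-o(1)$. So Certify returns $(y,c)$ with $c(B)\le CB$ with probability at least $0.9-o(1)$. By soundness, with probability at least $0.8-o(1)$ this happens and also
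$$d_H(\mathrm{Predict}(x'),y)\le CB\le K/10.\tag{8}$$
We show that Predict is unlikely to achieve (8) within $k/2$ queries.

Apply reversal and cut Predict off after $\lfloor k/2\rfloor$ queries. Replace $g^\dagger$ by the oracle that returns zero if $U_{x'}(z)$ meets $A$, and $g^{x',y}(z)$ otherwise. This oracle does not depend on $i$. It agrees with $g^\dagger$ unless $U_x(z)$ meets $A$, so the replacement changes probabilities by $o(1)$.

Let $H$ be the union of those queried sets $U_{x'}(z)$ that miss $A$. Fix $x'$, $y$, the label noise and the coins of Predict. The run is then determined by one bit per query, which says whether $U_{x'}(z)$ meets $A$. There are at most $2^{k/2}$ possible runs. A given run with $|H|\ge K/2$ occurs only if $A$ avoids $H$, which has probability at most $2^{-k}$. Therefore
$$\Pr[|H|\ge K/2]\le2^{-k/2}\le\tfrac18 .$$

Now condition instead on $x'$, $A$, the coins and the transcript. No answer depends on the labels outside $H$, so these labels remain independent and uniform. If $|H|<K/2$, there are more than $K/2$ of them. By Hoeffding's inequality, (8) then has probability $e^{-\Omega(K)}$.

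Thus Predict achieves (8) within $k/2$ queries with probability at most $\frac18+o(1)$. The event in the theorem has probability at least $0.8-\frac18-o(1)>\frac12$ for the random instance, and hence for some fixed instance. ∎
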